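# A Degree Hierarchy for Hidden Communities in Sparse Multi-layer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A network may carry several layers of communities, with the stronger layers obscuring the weaker ones. The HICODE framework looks for the weaker layers by repeatedly removing those already found. We compare it with low-degree polynomials, a standard proxy for efficient estimation.

In a sparse multi-layer stochastic block model with fixed parameters and background noise, we prove that a layer at depth $j$ in a chain of hiding layers is asymptotically uncorrelated with every polynomial of degree $c(\log n)^j$. We then consider models with $k\ge3$ communities per layer, in which each layer's average degree is at least three times the square of the next, the weakest degree is a sufficiently large constant, and the noise is light. There the bound is tight: estimating layer $j$ takes degree $\Theta((\log n)^j)$. Nevertheless, HICODE with a semidefinite base algorithm recovers every layer with small error in polynomial time, even after $n$ adversarial edge changes.

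Consequently, no fixed power of $\log n$ is enough degree to match polynomial-time recovery across stochastic block models with a constant number of communities and constant average degree.

## 1. Introduction

The nodes of a network can often be grouped in several meaningful ways. People are linked through work, through family and through shared interests, and the observed graph does not record which relation produced which edge. He et al. (2018) call a weak grouping that is obscured by stronger ones a *hidden* community structure. Their framework HICODE detects a layer of communities, weakens it, and searches again.

Bao et al. (2020) and Xin et al. (2021) study this procedure on the multi-layer stochastic block model, which is a union of independent planted partitions. They give conditions under which weakening the other true layers raises the modularity of a target layer. Their analysis leaves open whether iteration achieves anything that a well-chosen statistic of the original graph could not.

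Low-degree polynomials give a way to make this question precise. For sparse block models, the Kesten–Stigum threshold is the predicted limit of efficient recovery (Decelle et al., 2011), and for two communities it is attained by counting walks (Massoulié, 2014; Mossel et al., 2018). Above the threshold, polynomials of degree $O(\log n)$ in the adjacency matrix achieve weak recovery (Hopkins and Steurer, 2017). Below it, polynomials of degree $n^{c}$ fail (Sohn and Wein, 2025). That lower bound needs the whole model to be below the threshold, so it does not cover a weak layer lying under a detectable one.

Such results support a widely used heuristic: on natural statistical problems, polynomials of logarithmic, or at most polylogarithmic, degree are as powerful as polynomial-time algorithms (Hopkins, 2018; Wein, 2025, Hypotheses 3.1 and 3.2). Exceptions are known. They include lattice methods for noiseless problems (Zadik et al., 2022), specially constructed testing problems (Holmgren and Wein, 2021; Buhai et al., 2025; Mao, 2026), and robust subspace recovery (Jia and Vijayaraghavan, 2026). Closest to our setting is reconstruction on a given tree below the Kesten–Stigum threshold (Koehler and Mossel, 2022; Huang and Mossel, 2025). The sparse block model with fixed parameters has been one of the main examples in favor of the heuristic.

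In this work we show that the heuristic fails in that model, and we determine by how much. Say that a set of layers *hides* another layer if its edges alone are numerous enough to put that layer below the Kesten–Stigum threshold. Our main result is that, with fixed parameters and background noise, each level of hiding multiplies the required degree by order $\log n$ (Theorem 10).

For a family of models that we call *towers*, with at least three communities per layer and large, widely separated degrees, we prove a matching upper bound (Theorem 14). The degree needed for layer $j$ is then $\Theta((\log n)^j)$, while $j$ rounds of HICODE recover it robustly in polynomial time (Theorem 15). If the number of layers grows slowly, a single sequence of towers defeats every polylogarithmic degree (Corollary 16). We also obtain a separation for testing a hidden layer against the same amount of random noise (Theorem 17).

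The reason for the exponent is as follows. To see a weak layer, a polynomial follows walks of length about $\log n$. It must discount each edge of such a walk that comes from a stronger layer, and recognizing that edge takes walks of its own. An algorithm learns the stronger layer once and reuses it. The lower bound shows that a polynomial cannot share this work among the edges.

Section 2 gives the definitions. Sections 3 and 4 prove the lower and upper bounds on the degree. Section 5 analyzes HICODE, Section 6 treats the testing problem, and Section 7 concludes.

## 2. Preliminary

### 2.1 Stochastic Block Model

We use the model of Xin et al. (2021), with independent node labels and in the sparse regime.

**Definition 1 (Multi-layer stochastic block model).** The node set is $[n]$. Each layer $l$ has an integer $k_l\ge2$ and a degree $d_l\ge1$. It gives every node $v$ a uniform label $\sigma_l(v)\in[k_l]$, and joins each pair with equal labels with probability $p_l=k_ld_l/n$. The background noise joins each pair with probability $d_0/n$, where $d_0\ge1$. All these choices are independent. We observe only the union of the edges, with adjacency matrix $A$.

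We write
$$Z^l_{uv}=\mathbf 1\{\sigma_l(u)=\sigma_l(v)\},\qquad M=d_0+\sum_l k_ld_l .$$
Throughout, $M\le n^{1/50}$ and $n$ is sufficiently large. The model is *fixed* if its parameters do not depend on $n$. A fixed model is an ordinary stochastic block model with $\prod_l k_l$ equally likely communities and edge probabilities $(d_0+\sum_lk_ld_lZ^l_{uv})/n+O(n^{-2})$.

The Kesten–Stigum condition for layer $l$ is that $d_l^2$ exceed the average degree of the graph. This motivates the next definition.

**Definition 2 (Depth).** A set $\mathcal L$ of layers *hides* a layer $l\notin\mathcal L$ if $d_l^2\le\sum_{i\in\mathcal L}d_i-1$. Layer $l$ has *depth at least $j$* if there are disjoint nonempty sets $\mathcal L_1,\dots,\mathcal L_j=\{l\}$ such that each set hides every layer of the next.

**Definition 3 (Tower).** A *tower* has layers $1,\dots,J$, each with the same number $k\ge3$ of communities, and satisfies
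$$d_j\ge3d_{j+1}^2\quad(1\le j<J),\qquad 1\le d_0\le2\sqrt{d_J}.$$

Layer $j$ of a tower has depth at least $j$. We always treat $k$ as a constant.

### 2.2 Low-degree Polynomials

Following Schramm and Wein (2022), we measure how well a polynomial predicts whether two nodes share a community:
$$\operatorname{err}_D(l)=\inf_{\deg f\le D}\frac{\mathbb E\,(f(A)-Z^l_{12})^2}{\operatorname{Var}Z^l_{12}}.$$
The best constant has error $1$. The coefficients of $f$ may depend on all parameters of the model.

### 2.3 The HICODE Algorithm

We analyze the identification stage of HICODE on towers, with the reducing method RemoveEdge. The base algorithm is a semidefinite relaxation of a modularity-type objective (compare Agarwal and Kempe, 2008), followed by one vote. It is given $k$ and the degrees. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

Let $A_1$ be the input graph. For $j=1,\dots,J$, do the following.

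1. **Relax.** Put $\lambda=d_j^{3/4}/n$. Find $X$ maximizing $\langle A_j-\lambda\mathbf 1\mathbf 1^{\top},X\rangle$, to within an additive $n$, over positive semidefinite matrices with nonnegative entries and unit diagonal.
2. **Round.** For each tuple of nodes $(u_1,\dots,u_k)$, assign every node $v$ to an index $a$ maximizing $X_{vu_a}$. Keep the partition whose same-part indicator matrix is closest to $X$ in $\|\cdot\|_1$.
3. **Vote.** Simultaneously move every node to a part containing the largest number of its neighbors in $A_j$. Output the resulting labeling $\hat\sigma_j$.
4. **RemoveEdge.** Obtain $A_{j+1}$ from $A_j$ by deleting the edges inside the parts of $\hat\sigma_j$.

The running time is $J\cdot n^{O(1)}$, with an exponent that does not depend on $J$.

## 3. Lower Bound on Multi-layer Stochastic Block Model

The proof is an induction on depth. It shows that a layer which is hard for polynomials to see acts on them like random noise, and so makes the next layer harder still. The use of cumulants and of orthogonality in the underlying independent variables comes from Schramm and Wein (2022) and Sohn and Wein (2025). The new element is the inductive statement, Lemma 8.

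Fix an integer $1\le D\le n^{1/50}$. We record a graph by its vector of *non-edge* indicators, so a union of graphs corresponds to the coordinatewise product $\circ$. In this section a polynomial is multilinear, of degree at most $D$, in variables $y_e$ indexed by node pairs. This loses no generality. For a set $\beta$ of pairs, put
$$y^\beta=\prod_{e\in\beta}y_e,\qquad \partial_\beta=\prod_{e\in\beta}\frac{\partial}{\partial y_e},\qquad \mathcal D_\beta g=y^\beta\partial_\beta g.$$
The operator $\mathcal D_\beta$ keeps the monomials that contain $\beta$. It does not raise the degree, and it commutes with substitutions $y\mapsto q\circ y$.

### 3.1 Masks

**Definition 4 (Mask).** For $R\ge1$, a random $0/1$ vector $W$ is a *$(\theta,R)$-mask* if every polynomial $g$ satisfies
$$\sum_\beta(\theta/n)^{|\beta|}\big(\mathbb E\,\mathcal D_\beta g(W)\big)^2\le R\,\mathbb E\,g(W)^2 .$$

**Lemma 5.**

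(a) If $Y$ has independent Bernoulli coordinates with means $q_e>0$, then
$$\mathbb E\,g(Y)^2\ge\sum_\beta(1-q)^\beta(\mathcal D_\beta g(q))^2.$$
In particular, the non-edge vector of $G(n,\theta/n)$ is a $(\theta,1)$-mask.

(b) If $W$ is a $(\theta,R)$-mask and $V$ is an independent $0/1$ vector, then $W\circ V$ is a $(\theta,R)$-mask.

(c) Let $W$ be a $(\theta,R)$-mask and $F(y)=\mathbb E\,g(W\circ y)$. For every fixed $q$ with entries in $[1-M/n,1]$,
$$\sum_\alpha(\theta/n)^{|\alpha|}(\partial_\alpha F(q))^2\le2R\,\mathbb E\,g(W\circ q)^2 .$$

*Proof.* (a) The expansion $g(Y)=\sum_\beta\partial_\beta g(q)(Y-q)^\beta$ is orthogonal. Hence $\mathbb E\,g(Y)^2=\sum_\beta((1-q)/q)^\beta(\mathcal D_\beta g(q))^2$.

(b) Apply the definition to $g(\,\cdot\circ V)$ for fixed $V$, average over $V$, and use Jensen's inequality.

(c) Apply the definition to $g(\,\cdot\circ q)$. We have $\mathbb E\,\mathcal D_\alpha g(W\circ q)=q^\alpha\partial_\alpha F(q)$, and $(q^\alpha)^2\ge(1-M/n)^{2D}\ge1/2$ for $|\alpha|\le D$. ∎

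### 3.2 Relabeling under a Mask

Fix a nonempty set $\mathcal L$ of layers and put
$$\delta=\max_{l\in\mathcal L}d_l,\qquad\Delta=\sum_{l\in\mathcal L}d_l,\qquad\tau_v=(\sigma_l(v))_{l\in\mathcal L}.$$
Given $\tau$, the non-edge vector $Y$ of these layers has independent coordinates with means
$$q_e=\prod_{l\in\mathcal L}(1-p_lZ^l_e)\in[1-M/n,1].$$
Let $\bar q=\mathbb E\,q_e$ and $\xi_e=q_e-\bar q$. Then $|\xi_e|\le M/n$, and $\xi_{uv}$ has mean zero over $\tau_v$ for every value of $\tau_u$.

We regard a function of two labels as an integral operator for the uniform measure. The factor $1-p_lZ^l$ has eigenvalue $1-d_l/n$ on constants and $-d_l/n$ on functions of mean zero. Taking the tensor product shows that $\xi$ has operator norm at most $\delta/n$.

Let $S$ be a set of at most $2D$ nodes. We view a set of pairs as a graph without isolated nodes. A nonempty graph $\alpha$ with at most $D$ edges is *anchored* if each component meets $S$ and each node outside $S$ has degree at least two. Its *excess* $t(\alpha)$ is its number of edges minus its number of nodes outside $S$.

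Cutting $\alpha$ at the nodes of $S$ and at the nodes of degree at least three divides it into paths, possibly closed, which we call *chains*.

**Lemma 6.**

(a) An anchored graph of excess $t$ has at most $2t$ edges meeting $S$ and at most $3t$ chains.

(b) The sum of $n^{-|\alpha|}$ over anchored graphs of excess $t$ is at most $(9D^3/n)^t$.

(c) Suppose each edge $e$ of a chain with $m$ edges carries a function $z_e$ of its two labels, with $|z_e|\le M/n$, and that $z_e=\xi_e$ when $e$ misses $S$. The average of $\prod_e z_e$ over the interior labels has absolute value at most $M^2(\delta/n)^m$.

*Proof.* (a) Summing over the nodes of $\alpha$ gives
$$2t=\sum_{v\in S}\deg v+\sum_{v\notin S}(\deg v-2).$$
So at most $2t$ edges meet $S$, and the number $b$ of nodes outside $S$ of degree at least three is at most $2t$. The number of chains is $t+b$.

(b) Explore $\alpha$, with the nodes of $S$ initially visited. Start along an unexplored edge at a visited node, and continue until a visited node is reached. This is possible because new nodes have degree at least two. Since every component meets $S$, such walks exhaust $\alpha$.

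Each walk has one more edge than it has new nodes, so there are $t$ walks. A walk has at most $D$ choices of length $m$, at most $(3D)^2$ choices of ends, and at most $n^{m-1}$ choices of new nodes. Its weight is $n^{-m}$.

(c) For $m\ge2$, only the first and last edges can meet $S$. The operator norm bound gives $(M/n)^2(\delta/n)^{m-2}$. For $m=1$ the bound is $M/n$. Both suffice because $\delta\ge1$. ∎

Now fix two assignments $a,a'$ of labels to $S$. Complete both with the same random labels outside $S$, and let $q,q'$ be the resulting vectors of means. For $W$ independent of these labels, put $F(y)=\mathbb E\,g(W\circ y)$. Taylor's formula gives
$$\mathbb E F(q')=\sum_{i\ge0}T_i,\qquad T_i=\sum_{|\gamma|=i}\mathbb E\big[(q'-q)^\gamma\,\partial_\gamma F(q)\big].\tag{1}$$
Only sets $\gamma$ whose pairs all meet $S$ contribute, and we restrict to these.

**Lemma 7.** If $W$ is a $(\delta^2,R)$-mask, then for every integer $r\ge0$,
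$$\Big(\sum_{i>2r}T_i\Big)^2\le4R\,n^{-(r+1)/2}\;\mathbb E\,g(W\circ q)^2 .$$

*Proof.* Let $\kappa$ denote the joint cumulant. For a bounded random variable $\chi$ and a multilinear $H$,
$$\mathbb E[\chi H(q)]=\sum_\beta\kappa\big(\chi,(q_e)_{e\in\beta}\big)\,\mathbb E\,\partial_\beta H(q).$$
For a monomial, this is the moment–cumulant formula grouped by the block containing $\chi$. The general case follows by linearity. Cumulants of order at least two are invariant under shifts, so we may replace $q_e$ by $\xi_e$ inside $\kappa$.

Taking $\chi=(q'-q)^\gamma$ and $H=\partial_\gamma F$, we obtain
$$\sum_{i>2r}T_i=\sum_{|\alpha|\le D}c_\alpha\,\mathbb E\,\partial_\alpha F(q),\qquad c_\alpha=\sum_{\gamma\subseteq\alpha,\ |\gamma|>2r}\kappa\big((q'-q)^\gamma,(\xi_e)_{e\in\alpha\setminus\gamma}\big).$$

Fix $\alpha$ and $\gamma$. Put $z_e=q'_e-q_e$ on $\gamma$ and $z_e=\xi_e$ on $\alpha\setminus\gamma$. The cumulant equals
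$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\,z^B,$$
where $\pi$ ranges over the partitions of $\alpha$ that keep $\gamma$ in one block.

Each $z_e$ has mean zero over the label of any endpoint outside $S$. A term therefore vanishes if a node outside $S$ has degree one in some block. Moreover, if a component of $\alpha$ misses $S$, its variables are independent of the others and the cumulant vanishes. Thus only anchored $\alpha$ contribute, and only partitions that keep every chain together.

Let $t=t(\alpha)$, and let $h\le\min(3t,D)$ be the number of chains. The sum of $(|\pi|-1)!$ over partitions of the chains is at most $h^h\le D^{3t}$. By Lemma 6(c), each product of moments has absolute value at most $M^{6t}(\delta/n)^{|\alpha|}$. By Lemma 6(a), there are at most $4^t$ choices of $\gamma$, and none unless $t\ge r+1$. Hence
$$|c_\alpha|\le(4D^3M^6)^t(\delta/n)^{|\alpha|}.$$
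By Lemma 6(b) and $D,M\le n^{1/50}$,
$$\sum_\alpha c_\alpha^2\,(n/\delta^2)^{|\alpha|}\le\sum_{t\ge r+1}\Big(\frac{144D^9M^{12}}n\Big)^t\le2n^{-(r+1)/2}.$$
Cauchy–Schwarz, Jensen's inequality and Lemma 5(c) finish the proof. ∎

### 3.3 A Hidden Layer Is a Better Mask

Put
$$\rho=\frac{24\log M}{\log n}<\frac12 .$$

**Lemma 8.** Let $W$ be independent of $(\tau,Y)$. Suppose $W$ is both a $(\delta^2,R)$-mask and a $(1/M,1)$-mask. Then $W\circ Y$ is a $(\Delta-1,\,12R^\rho)$-mask.

*Proof.* We first bound the initial terms of (1) using the second mask property. At most $n|S|$ pairs meet $S$, and $|q'_e-q_e|\le M/n$. By Cauchy–Schwarz and Lemma 5(c),
$$\Big(\sum_{i\le2r}T_i\Big)^2\le2\,\mathbb E\,g(W\circ q)^2\sum_{i\le2r}\frac{(M^3|S|)^i}{i!}\le2M^{12r}e^{|S|/(4M)}\,\mathbb E\,g(W\circ q)^2 .$$
The last step uses $M^3|S|=4M^4\cdot|S|/(4M)$ and $4M^4\le M^6$.

Choose $r=\lfloor2\log R/\log n\rfloor$. Then $M^{12r}\le R^\rho$ and $Rn^{-(r+1)/2}\le1$. Together with Lemma 7, this shows that for all $g,S,a,a'$,
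$$\big(\mathbb E[g(W\circ q)\mid\tau_S=a']\big)^2\le12R^\rho e^{|S|/(4M)}\;\mathbb E[g(W\circ q)^2\mid\tau_S=a].\tag{2}$$
Here and in the rest of the proof, $q$ is again the vector determined by $\tau$.

Fix $\beta$ with $|\beta|\le D$. Apply (2) to $\mathcal D_\beta g$, with $S$ the node set of $\beta$, and average over $a'$. The weight $(1-q)^\beta$ depends only on $\tau_S$. Multiplying by its value at $a$ and averaging over $a$ gives
$$\mathbb E[(1-q)^\beta]\;e^{-|\beta|/(2M)}\big(\mathbb E\,\mathcal D_\beta g(W\circ Y)\big)^2\le12R^\rho\,\mathbb E\big[(1-q)^\beta(\mathcal D_\beta g(W\circ q))^2\big].\tag{3}$$
By Lemma 5(a), applied conditionally on $W$ and $\tau$, the right sides of (3) sum to at most $12R^\rho\,\mathbb E\,g(W\circ Y)^2$.

It remains to bound the weight on the left. Since $1-e^{-x}\ge x(1-x)$ for $x\ge 0$, we have $1-q_e\ge(1-M/n)\sum_{l\in\mathcal L}p_lZ^l_e$. Any $m$ pairs all have $Z^l_e=1$ with probability at least $k_l^{-m}$. Expanding the product over $e\in\beta$ and using independence of the layers yields
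$$\mathbb E(1-q)^\beta\ge\big((1-M/n)\Delta/n\big)^{|\beta|}.$$
Finally, $(1-M/n)e^{-1/(2M)}\Delta\ge(1-1/M)\Delta\ge\Delta-1$. ∎

Up to an additive constant, each application of Lemma 8 multiplies $\log R$ by $\rho$. For a fixed model, $\rho$ is of order $1/\log n$.

**Lemma 9.** Let $\mathcal L_1,\dots,\mathcal L_j=\{l\}$ be as in Definition 2. The non-edge vector of the noise together with all layers other than $l$ is a $(\theta,\,144\,n^{\rho^jD/8})$-mask. Here $\theta=M^2$ if $j=1$, and $\theta=\sum_{i\in\mathcal L_{j-1}}d_i-1$ otherwise. In both cases $\theta\ge d_l^2$.

*Proof.* Since $j\le M$ and $d_0\ge1$, the noise is a union of $j$ independent copies of $G(n,1/(Mn))$ and an independent remainder. Let $B_0,\dots,B_{j-1}$ be the non-edge vectors of these copies. Each is a $(1/M,1)$-mask.

Only sets with $|\beta|\le D$ matter in Definition 4. Hence $U_0=B_0$ is an $(M^2,R_0)$-mask with $R_0=M^{3D}=n^{\rho D/8}$.

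For $1\le i<j$, let $Y_i$ be the non-edge vector of $\mathcal L_i$, and put $U_i=U_{i-1}\circ B_i\circ Y_i$. By induction, Lemma 5(b) and the hiding condition, Lemma 8 applies with $W=U_{i-1}\circ B_i$. So $U_i$ is a $(\sum_{s\in\mathcal L_i}d_s-1,\,R_i)$-mask with $R_i=12R_{i-1}^\rho$. As $\rho<1/2$, we get $R_i\le144R_0^{\rho^i}$.

The remaining layers and noise are added to $U_{j-1}$ by Lemma 5(b). ∎

**Theorem 10.** In a multi-layer stochastic block model with $M\le n^{1/50}$, let layer $l$ have depth at least $j$. If $n$ exceeds an absolute constant and
$$D\le\min\Big\{n^{1/50},\ \Big(\frac{\log n}{24\log M}\Big)^j\Big\},$$
then $\operatorname{err}_D(l)\ge1-n^{-1/3}$.

*Proof.* The case $D=0$ is trivial. Otherwise Lemma 9 shows that everything except layer $l$ forms a $(d_l^2,144n^{1/8})$-mask $W$.

Let $f(A)$ have degree at most $D$, and write $f-\mathbb Ef=g(W\circ Y)$, where $Y$ belongs to $\mathcal L=\{l\}$. Take $S=\{1,2\}$ and $m(a)=\mathbb E[g(W\circ Y)\mid\tau_S=a]$. In (1), the left side is $m(a')$ and $T_0=m(a)$. Lemma 7 with $r=0$ and Jensen's inequality give
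$$(m(a')-m(a))^2\le576\,n^{-3/8}\,\mathbb E[g(W\circ Y)^2\mid\tau_S=a].$$
Averaging over independent $a,a'$ gives $\operatorname{Var}m(\tau_S)\le288n^{-3/8}\operatorname{Var}f\le n^{-1/3}\operatorname{Var}f$.

Since $Z^l_{12}$ is a function of $\tau_S$, its squared correlation with $f$ is at most $n^{-1/3}$. This is the claimed bound. ∎

## 4. Upper Bound on Towers

We now show that the exponent $j$ is attained. Consider a fixed tower. In this section $C$ denotes constants depending only on $k$ and $J$, while $O(\cdot)$ and $o(\cdot)$ may also depend on the degrees.

The label of a node now means its full label in $[k]^J$. Put $x_e=nA_e$. Given the labels, $x_e$ has mean
$$P_e=d_0+\sum_lkd_lZ^l_e+O(1/n)$$
and variance at most $nP_e$. Here and in later sections, let
$$\Gamma^j_{uv}=\prod_{i<j}(1-Z^i_{uv}).$$

### 4.1 Nested Walks

Let $\ell=\lceil\log_2n\rceil+1$ and $r=4^J$. We recursively define a graph $H_j$ with two terminals and a multilinear polynomial $h_j$ in its edge variables.

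A *link of level $j$* between $u$ and $v$ consists of the *main edge* $uv$, which has level $j$, and $r$ copies of each of $H_1,\dots,H_{j-1}$. The copies have terminals $u,v$ and are otherwise disjoint. The polynomial of the link is
$$\frac{x_{uv}-d_0-\sum_{l\ge j}d_l}{d_j(1-1/k)^{j-1}}\ \prod_{\text{copies}}(1-h_{\text{copy}}).\tag{4}$$
The graph $H_j$ consists of $\ell$ such links in series, and
$$h_j=\frac1k\Big(1+\prod_{\text{links}}(\text{link polynomial})\Big).$$

The graph $H_j$ is simple. It has at most $C\ell^j$ edges and maximum degree at most $C$. For $j=1$, averaging over embeddings gives the self-avoiding walk estimator of Hopkins and Steurer (2017). For larger $j$, the product in (4) imitates RemoveEdge.

In the next two lemmas, the nodes of $H_j$ are distinct nodes of the model.

**Lemma 11.** Given the terminal labels, $h_j$ has mean $Z^j+O(\ell^j/n)$. If $K$ is the mean of (4) given the labels of $u,v$, then the kernels of the operator powers $K,K^2,\dots,K^\ell$ are bounded by $C$.

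*Proof.* By induction, and because $(1-Z^i)Z^i=0$,
$$K=\frac{\Gamma^j}{(1-1/k)^{j-1}}\sum_{l\ge j}\frac{d_l}{d_j}(kZ^l-1)+O(\ell^{j-1}/n).$$
On coordinate $i<j$, the operator $(1-Z^i)/(1-1/k)$ has eigenvalue $1$ on constants and $-1/(k-1)$ on their complement. The kernels $kZ^l-1$ are mutually orthogonal projections.

The main term is therefore the identity on the range of $kZ^j-1$, and has norm at most $1/2$ on its orthogonal complement. Hence $K^\ell=kZ^j-1+O(\ell^j/n)$, and all powers up to $\ell$ have norm at most $2$. The label space has $k^J$ elements, so the entrywise bounds follow. ∎

Let $U$ be a set of internal nodes of $H_j$, and let $\beta$ be a set of edges whose ends are terminals or lie in $U$. A node of $U$ is *lone* if it meets no edge of $\beta$. The *marks* are the edges of $\beta$ and the lone nodes. There is a mark exactly when $U\ne\emptyset$.

An edge of level $i$ has weight $w=d_i$, and a lone node has weight $w=d_1$. Thus every mark in a copy of $H_i$ has weight at least $d_i$. Define
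$$\Psi_j(U,\beta)=d_1^{-\#\text{lone}}\ \max\ \sqrt{P^\beta}\;\Big|\mathbb E[\partial_\beta h_j\mid\text{labels of }U\text{ and the terminals}]\Big|,$$
where the derivatives are in the variables $x_e$ and the maximum is over those labels.

**Lemma 12.** If $d_J$ is sufficiently large in terms of $k$ and $J$, then for $U\ne\emptyset$,
$$\Psi_j(U,\beta)\le\prod_{\text{marks}}w^{-4^{-j}}.$$

*Proof.* We use induction on $j$, and write $s=4^{-j}$.

First fix a link and the labels of its ends. Its main edge and its copies are conditionally independent. We include in each factor its share of $\sqrt{P^\beta}\,d_1^{-\#\text{lone}}$. An unmarked copy of $H_i$ contributes $1-Z^i+o(1)$ by Lemma 11. A marked copy contributes at most $2\prod w^{-4s}$ by induction, where the product is over its marks.

We claim that the link contributes at most
$$C\prod w^{-2s},\tag{5}$$
where the product is over the marks on its edges and internal nodes.

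Suppose first that $Z^i=0$ for all $i<j$. Then $P\le Cd_j$. The main edge contributes at most $Cd_j^{-1/2}$ if it is marked and at most $C$ otherwise. This proves (5), since $2s\le1/2$.

Otherwise let $i<j$ be least with $Z^i=1$. Then $P\le Cd_i$, and the bound for the main edge worsens by a factor of at most $d_i$. If some copy of $H_i$ in the link is unmarked, its factor $o(1)$ compensates. If all $r$ copies are marked, they contain at least $r$ marks of weight at least $d_i$. The unused half of their exponents gives a factor $d_i^{-2sr}\le1/d_i$. So (5) holds again.

Now let $H_j$ have $\mu\ge1$ marks. At most $\mu$ links are marked, and at most $2\mu$ junctions between links lie in $U$. These divide the unmarked links into at most $4\mu$ runs. Averaging over the interior junctions of a run gives a power of $K$, which is bounded by $C$. Each lone junction supplies its own factor $w^{-1}$. The constant term of $h_j$ matters only when $\beta=\emptyset$, and then it contributes at most $\prod w^{-1}$.

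Altogether $\Psi_j\le C^\mu\prod w^{-2s}$. This is at most $\prod w^{-s}$ once $d_J^{\,s}\ge C$. ∎

**Lemma 13.** Let $\beta$ be a set of edges of $H_j$. Its cycle rank $\nu(\beta)$, computed after identifying the two terminals, is at most $|\beta|/(\ell-1)$.

*Proof.* Let $\nu_0$ be the ordinary cycle rank, and let $\iota\in\{0,1\}$ indicate that $\beta$ connects the terminals. Then $\nu=\nu_0+\iota$. We prove by induction that $|\beta|\ge(\ell-1)\nu_0+\ell\iota$.

In a link, the cycle rank is the sum of the ranks of its parallel parts plus $(b-1)_+$, where $b$ is the number of parts connecting its ends. Only one part is not a copy, so $(b-1)_+$ is at most the number of connecting copies. The induction hypothesis gives $|\beta|\ge(\ell-1)\nu_0+\iota$ within each link.

Cycle ranks add in series, and the terminals of $H_j$ are connected only if all $\ell$ links connect their ends. Summing over the links proves the claim. ∎

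### 4.2 The Variance

**Theorem 14.** For all $k\ge3$, $J\ge1$ and $\eta>0$, there are $d_*$ and $C$ with the following property. Every fixed tower with $d_J\ge d_*$ satisfies $\operatorname{err}_D(j)\le\eta$ for all $j\le J$, all $D\ge C(\log n)^j$ and all large $n$.

*Proof.* Place the terminals of $H_j$ at nodes $1,2$. Let $f$ be the average of $h_j$ over all injections of the $m\le C\ell^j$ internal nodes into $[n]\setminus\{1,2\}$. Then $\deg f\le C\ell^j$. Condition throughout on the labels of $1,2$. By Lemma 11, $\mathbb Ef=Z^j_{12}+o(1)$.

To compute $\mathbb Ef^2$, take two independent uniform injections $\phi,\phi'$. Their overlap is described by the set $U=\phi^{-1}(\operatorname{im}\phi')$ and the map $\psi=\phi'^{-1}\phi$ on $U$, extended to fix the terminals. A given pair $(U,\psi)$ has probability at most $2n^{-|U|}$. The case $U=\emptyset$ contributes at most $(\mathbb Ef)^2$.

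For $U\ne\emptyset$, expand both polynomials about the conditional means $P_e$. Given all labels, the only terms that survive pair an edge set $\beta$ on $U$ and the terminals with the edge set $\psi\beta$. The labels outside the overlap can then be averaged separately in the two factors. So the expected product has absolute value at most
$$\sum_\beta n^{|\beta|}\,d_1^{2\#\text{lone}}\,\Psi_j(U,\beta)\,\Psi_j(\psi U,\psi\beta),$$
where $\beta$ ranges over the sets that $\psi$ maps to edges of $H_j$.

Put $b=|\beta|$ and $\varepsilon=d_J^{-4^{-J}}$. Let $c$ be the number of components, including lone nodes, that contain no terminal. We use three estimates.

- By Lemma 12, each factor $\Psi_j$ is at most $\varepsilon^b$. Also $\#\text{lone}\le c$.
- We have $b-|U|=\nu(\beta)-c$. By Lemma 13, $n^{b-|U|}\le2^bn^{-c}$.
- There are at most $m^{2c}C^{b+c+1}$ triples $(U,\beta,\psi)$ with given $b,c$. To see this, choose a root and its image in each of the $c$ components. Then explore from the roots and terminals, recording at each node its edges in $\beta$ and their images. At most $b+c+2$ nodes are visited, and degrees in $H_j$ are bounded.

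For $d_J$ sufficiently large, these give
$$\operatorname{Var}f\le C\sum_{b+c\ge1}(C\varepsilon^2)^b\Big(\frac{Cm^2d_1^2}{n}\Big)^c\le C\varepsilon^2+o(1).$$
Thus $\mathbb E(f-Z^j_{12})^2\le C\varepsilon^2+o(1)$. Since $\operatorname{Var}Z^j_{12}=(k-1)/k^2$, a large $d_*$ completes the proof. ∎

## 5. Theoretical Analysis of HICODE on Towers

Each round is analyzed with standard tools: Grothendieck's inequality as in Guédon and Vershynin (2016), and a correction by voting as in Chin et al. (2015) and Makarychev et al. (2016). The point to check is that errors in a strong layer leave too few edges to obscure the weaker ones.

For a matrix $N$, write $N(S,T)=\sum_{u\in S,v\in T}N_{uv}$. Grothendieck's inequality implies that every positive semidefinite $X$ with unit diagonal satisfies
$$|\langle N,X\rangle|\le8\max_{S,T}|N(S,T)|.\tag{6}$$

**Theorem 15.** For each $k\ge3$ there is a constant $C_*$ with the following property. Consider a tower, not necessarily fixed, with $d_J\ge C_*^{J^2}$ and $M\le n^{1/50}$. With probability $1-o(1)$, on every input that differs from $A$ in at most $n$ edges, the algorithm of Section 2.3 mislabels at most $n/\sqrt{d_j}$ nodes in each layer $j$, up to renaming communities.

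*Proof.* In this proof $C$ and $C_1$ depend only on $k$, and $C_*$ is chosen last.

*Concentration.* We have $k^J\le d_J\le n^{1/50}$. By Chernoff's bound, with probability $1-o(1)$ each label in $[k]^J$ is held by $(1+o(1))n/k^J$ nodes. Fix such labels.

Let $B_j=\Gamma^j\circ A$ be the graph left by removing the edges inside the true communities of layers $1,\dots,j-1$, and let $\bar B_j$ be its conditional mean. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, for all $j,S,T$,
$$|(B_j-\bar B_j)(S,T)|\le C\Big(\sqrt{n\bar B_j(S,T)}+n\Big).\tag{7}$$
The rest of the argument is deterministic.

Let $E_j=\|A_j-B_j\|_1$, so that $E_1\le2n$. We prove by induction that $E_j\le C_1^{j^2}n$. Fix $j$, and abbreviate $d=d_j$, $Z=Z^j$ and $\Gamma=\Gamma^j$. Put $\Lambda=(kd/n)\,\Gamma\circ Z$.

By the tower conditions, each row of $\bar B_j-\Lambda$ has absolute sum at most $C\sqrt d$. Hence (7) gives
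$$|(A_j-\Lambda)(S,T)|\le C\big(\sqrt{nd|S|}+n\big)+E_j.\tag{8}$$

*Relaxation.* The matrix $Z$ is feasible, and $E_j\le n\sqrt d$. By (6), (8) and the near-optimality of $X$,
$$\langle\Lambda-\lambda\mathbf 1\mathbf 1^\top,Z-X\rangle\le Cn\sqrt d.\tag{9}$$

Let $u,v$ lie in one community of layer $j$, with $u=v$ allowed. Because $k\ge3$, this community contains at least $3^{-j}n/k$ nodes $w$ with $\Gamma_{uw}=\Gamma_{wv}=1$. Since $X$ is a Gram matrix of unit vectors,
$$1-X_{uv}\le2(1-X_{uw})+2(1-X_{wv}).$$
Sum over these triples, using that communities have at most $2n/k$ nodes. We get
$$\langle\Lambda,Z-X\rangle\ge\frac{kd}{8\cdot3^jn}\sum_{Z_{uv}=1}(1-X_{uv})\ge2\lambda\sum_{Z_{uv}=1}(1-X_{uv}).$$
As $0\le X_{uv}\le1$, the left side of (9) is at least $\lambda\|Z-X\|_1$. Therefore $\|Z-X\|_1\le Cn^2d^{-1/4}$.

*Rounding.* Each true community contains a node whose row of $X-Z$ has $\ell_1$ norm at most $Cnd^{-1/4}$. With these nodes as $u_1,\dots,u_k$, a node is misassigned only if one of its $k$ entries is wrong by at least $1/2$. So some candidate has at most $Cnd^{-1/4}$ errors, and the indicator matrix of the selected partition is within $Cn^2d^{-1/4}$ of $Z$.

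Take the most accurate row of that matrix in each true community. This shows that the selected parts $T_1,\dots,T_k$, suitably named, differ from the true communities in at most $Cnd^{-1/4}$ nodes.

*Voting.* For $v$ in community $a$ and $b\ne a$, it follows that
$$\Lambda(\{v\},T_a)-\Lambda(\{v\},T_b)\ge3^{-j}d-Cd^{3/4}\ge3^{-j}d/2 .$$
Let $F_{ab}$ be the set of nodes of community $a$ that vote for $b$. Then $A_j(F_{ab},T_a)\le A_j(F_{ab},T_b)$, and (8) yields
$$3^{-j}d|F_{ab}|/2\le C\big(\sqrt{nd|F_{ab}|}+n\big)+2E_j .$$
Thus the set $F$ of all mislabeled nodes satisfies $d|F|\le C9^j(n+E_j)$.

*Removal.* The estimated and true partitions disagree only on pairs that meet $F$. By (7),
$$E_{j+1}\le E_j+2B_j(F,[n])\le E_j+C(d|F|+n)\le C9^j(n+E_j).$$
For a large enough $C_1$, both $E_{j+1}$ and $d|F|$ are at most $C_1^{(j+1)^2}n$. This closes the induction. Taking $C_*\ge C_1^8$ gives $|F|\le n/\sqrt d$. ∎

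**Corollary 16.** Let $k\ge3$.

(a) Fix $J\ge1$ and $\eta>0$. Every fixed tower with sufficiently large $d_J$ has constants $c,C>0$ such that, for each $j\le J$ and all large $n$,
$$\operatorname{err}_D(j)\ge1-n^{-1/3}\ \text{ if }D\le c(\log n)^j,\qquad\operatorname{err}_D(j)\le\eta\ \text{ if }D\ge C(\log n)^j.$$
With probability $1-o(1)$, HICODE mislabels at most $\eta n$ nodes of each layer, in polynomial time.

(b) There is a sequence of towers of average degree $n^{o(1)}$ in which $\operatorname{err}_D(J)\to1$ for $D=(\log n)^{(\log\log n)/9}$. With probability $1-o(1)$, HICODE mislabels $o(n)$ nodes of each layer, in polynomial time.

*Proof.* Part (a) combines Theorems 10, 14 and 15.

For (b), take $J=\lfloor\frac14\log\log n\rfloor$, $d_0=1$, $d_J=C_*^{J^2}$ and $d_j=d_{j+1}^3$. Then $\log M=O(J^23^J)=o(\sqrt{\log n})$. So Theorem 15 applies, and Theorem 10 applies up to degree $(\log n)^{J/2}$. ∎

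## 6. Testing Structured Noise against Random Noise

Xin et al. (2021) regard a hidden layer as structured noise and compare it with random noise that has the same expected number of edges. We show that the difference can be easy to detect and yet give low-degree polynomials only a bounded signal-to-noise ratio.

**Theorem 17.** Let $\mathbb P^{\mathsf S}$ be a fixed tower with $J\ge2$ and $d_J\ge C_*^{J^2}$, where $C_*=C_*(k)$ is sufficiently large. Let $\mathbb P^{\mathsf R}$ be obtained by replacing layer $J$ with an independent $G(n,d_J/n)$.

(a) A polynomial-time test distinguishes $\mathbb P^{\mathsf S}$ from $\mathbb P^{\mathsf R}$ with error $o(1)$.

(b) For every constant $K$ there is a constant $K'$ such that, for large $n$, all polynomials $f$ of degree at most $K(\log n)^{J-1}$ satisfy
$$(\mathbb E^{\mathsf S}f-\mathbb E^{\mathsf R}f)^2\le K'\operatorname{Var}^{\mathsf R}f .$$

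*Proof.* (a) The law $\mathbb P^{\mathsf R}$ is a tower with $J-1$ layers and noise probability $p=1-(1-d_0/n)(1-d_J/n)\le2d_J/n$. Run $J-1$ rounds of HICODE, and form $\hat\Gamma^J$ from the estimated labels. Compute the maximum of $\langle A_J-p\hat\Gamma^J,X\rangle$ over positive semidefinite $X$ with unit diagonal.

Under either law, the proof of Theorem 15 gives $E_J\le n\sqrt{d_J}$ and $p\|\hat\Gamma^J-\Gamma^J\|_1\le Cn$ with probability $1-o(1)$. The estimate (7) also holds for $B_J$. By (6), the maximum is within $Cn\sqrt{d_J}$ of the corresponding maximum for $\bar B_J-p\Gamma^J$.

Under $\mathbb P^{\mathsf R}$ this last matrix is zero. Under $\mathbb P^{\mathsf S}$, its inner product with $Z^J$ is at least $3^{-J}nd_J/k$. The threshold $nd_J^{3/4}$ separates the two cases.

(b) Let $W$ be the non-edge vector of the noise and the first $J-1$ layers. For $D=O((\log n)^{J-1})$, Lemma 9 shows that $W$ is a $(2d_J^2,R)$-mask with $R=O(1)$.

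Let $g$ be $f-\mathbb E^{\mathsf R}f$ written in the non-edge variables, and use the notation of Section 3.2 with $\mathcal L=\{J\}$. Taylor's formula gives $\mathbb E^{\mathsf S}g=\sum_\alpha\mathbb E[\xi^\alpha]\,\partial_\alpha F(\bar q\mathbf 1)$. By Cauchy–Schwarz, Lemma 5(c) and Jensen's inequality,
$$(\mathbb E^{\mathsf S}g)^2\le2R\,\mathbb E^{\mathsf R}g^2\sum_{|\alpha|\le D}\Big(\frac n{2d_J^2}\Big)^{|\alpha|}(\mathbb E\,\xi^\alpha)^2 .$$

The summand factors over the components of $\alpha$ and vanishes if $\alpha$ has a leaf. So the sum is at most $e^\Sigma$, where $\Sigma$ is the same sum over nonempty connected graphs without leaves.

Anchor such a graph at one of its nodes, and let $t\ge1$ be its excess. By Lemma 6(a) and (c), its summand is at most $M^{12t}(2n)^{-|\alpha|}$. The graphs with $t=1$ are cycles, and they contribute at most $M^{12}\sum_{m\ge3}2^{-m}$. By Lemma 6(b), the others contribute at most
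$$n\sum_{t\ge2}(9D^3M^{12}/n)^t=o(1).$$
Hence $\Sigma=O(1)$. ∎

## 7. Conclusion

Hidden layers give a precise sense in which structure amplification adds power. On fixed towers with a large enough weakest degree, each further layer costs HICODE one more round and multiplies the degree a polynomial needs by order $\log n$. The algorithm tolerates changes to a small constant fraction of the edges, so this advantage does not rely on noiseless data. A lower bound against degree $(\log n)^K$, for any fixed $K$, therefore does not imply computational hardness even for a sparse stochastic block model with fixed parameters.

Our results concern estimation, and testing against a null model that itself has communities. They do not address the formal conjecture of Hopkins (2018), which assumes a product null. The lower bound applies to every model of Definition 1 with $M\le n^{1/50}$, but tightness is proved only for fixed towers with large degrees, and the algorithm is analyzed only on towers with a semidefinite base. Two natural next steps are to determine the exponent of $\log n$ for an arbitrary block model, and to decide whether Louvain can serve as the base algorithm.
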